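# The Fair Gambler's Problem between Vitali and Cauchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bellman equation of the Gambler's problem with a fair coin and no discount. Wang et al. (2020) show that its solutions are affine or non-measurable, tie the second kind to the Axiom of Choice, and ask whether their Hamel basis examples are the only ones. We determine what these solutions require. They exist exactly when a discontinuous midpoint convex function exists, and this statement lies strictly between the existence of a Vitali set and that of a discontinuous additive function. In particular, we construct a model of ZF+DC in which Jensen's inequality has discontinuous solutions while Cauchy's equation has none. The separation comes from a tight bound: a non-affine solution forces a Steinhaus-type exponent of the real line to be at least 3, and in our model it equals 3. The same model contains a solution that attains the Bellman maximum at every state but has no greedy policy, deterministic or randomized. No large cardinal is used.

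## 1 Introduction

We revisit the Gambler's problem of Sutton and Barto (2018), which is the game of red-and-black of Dubins and Savage (1965). A gambler with capital $s\in(0,1)$ stakes an amount $a\in\mathcal A(s)=(0,\min\{s,1-s\}]$ on a coin toss, and repeats until the capital is $0$ or $1$. Wang et al. (2020) describe the optimal value function and then look for all solutions of the Bellman equation. They leave one case open. For a fair coin and no discount, the equation is

$$f(s)=\max_{a\in\mathcal A(s)}\ \tfrac12f(s-a)+\tfrac12f(s+a)\qquad(0<s<1),\tag{A}$$

$$f(0)=0,\qquad f(1)=1.\tag{B}$$

As in their paper, the maximum must be attained. We call a bet that attains it *greedy*. We call a solution of (AB) *wild* if it is not affine on $(0,1)$.

Theorem 27 of Wang et al. says that wild solutions are not Lebesgue measurable. They build a family of wild solutions from a Hamel basis and leave open whether there are others. They also state that such solutions exist exactly when the Axiom of Choice is assumed. Our goal is to find how far these statements can be improved.

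Earlier work gives two bounds. Non-measurability, which goes back to Blumberg (1919) and Sierpiński (1920), excludes wild solutions from the model of Solovay (1970). In the other direction, any discontinuous additive function yields a wild solution. Such a function can exist without a Hamel basis (Larson and Shelah, 2026), so full choice is not needed.

Since Hamel (1905) and Jensen (1906), the standard discontinuous midpoint convex functions have been built from additive ones. Our main result shows that they can exist without them. To our knowledge this separation is new.

**Theorem 12.** *If ZF is consistent, then so is ZF+DC together with the following statements.*

- *The system (AB) has a wild solution, and there is a discontinuous midpoint convex function on $\mathbb R$.*
- *Every homomorphism from $\mathbb R$ to a separable topological group is continuous. In particular, every additive function $\mathbb R\to\mathbb R$ is linear.*
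- *The Steinhaus number, defined next, equals $3$.*

A *coloring* is a map $\kappa:\mathbb R\to\mathbb N$. Let

$$D_\kappa=\{x-y\mid\kappa(x)=\kappa(y)\},$$

and let $D_\kappa^{(m)}$ be the set of sums of $m$ elements of $D_\kappa$. The *Steinhaus number* $\mathrm{St}$ is the least $m\ge1$ such that $D^{(m)}_\kappa$ is a neighborhood of $0$ for every coloring. It is $\infty$ if there is no such $m$. This is a variant of the Steinhaus exponent of Rosendal and Solecki (2007).

**Theorem 7 (ZF).** *If there is a Vitali set, then $\mathrm{St}\ge2$. If (AB) has a wild solution, then $\mathrm{St}\ge3$. If some homomorphism from $\mathbb R$ to a separable topological group is discontinuous, then $\mathrm{St}=\infty$.*

All of these bounds are attained. In the following table each assumption implies the ones above it (Proposition 6), and the last column shows that no implication reverses in ZF+DC.

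| Assumption | Least possible $\mathrm{St}$ | Attained in |
|---|---|---|
| None | $1$ | Solovay's model, by Steinhaus's theorem |
| A Vitali set | $2$ | Proposition 13 |
| A wild solution of (AB) | $3$ | Theorem 12 |
| A discontinuous additive function | $\infty$ | Every model of ZFC |

The third row has an exact description in terms of classical objects.

**Theorem 5 (ZF).** *The following are equivalent: (AB) has a wild solution; there is a discontinuous midpoint convex function on $(0,1)$; there is a nonzero seminorm on the rational vector space $\mathbb R$ that vanishes on $\mathbb Q$.*

**Intuition for the number 3.** Take a real $w$ that is close to $0$ but has a large seminorm, and try to write it as a sum of differences of equally colored points. A coloring can force equally colored points of large seminorm to be very close on the line. One difference must then use points of small seminorm, in order to account for the size of $w$. A coloring can also stop a single further difference from accounting for the seminorm of $w$. For a generic seminorm it cannot stop two, because four long vectors leave slack in the triangle inequality.

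**Greedy policies.** A solution of (AB) has a greedy bet at every state. It need not be possible to assemble these bets into a policy.

**Theorem 15.** *In the model of Theorem 12, some solution of (AB) has no greedy policy, deterministic or randomized.*

### 1.1 Preliminaries

ZF is set theory without the Axiom of Choice, and DC is the axiom of dependent choices. A *Vitali set* meets each coset of $\mathbb Q$ in $\mathbb R$ exactly once.

Subspaces of $\mathbb R$ are taken over $\mathbb Q$. A *seminorm* on a subspace $E$ is a subadditive map $\nu:E\to[0,\infty)$ with $\nu(qx)=|q|\nu(x)$ for $q\in\mathbb Q$. It is *periodic* if $1\in E$ and $\nu(1)=0$. In that case $\nu(x+q)=\nu(x)$ for all rational $q$.

A *greedy policy* assigns a greedy bet to every state. A *randomized greedy policy* assigns to every state a Borel probability measure that gives mass one to a Borel set of greedy bets.

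We use two classical facts about a midpoint convex function on an open interval. It satisfies the convexity inequality for all rational weights (Jensen, 1906). If it is bounded above on a nonempty open subinterval, then it is continuous (Bernstein and Doetsch, 1915). The usual proofs use no choice.

### 1.2 Implications

The first implication concerns the question of Wang et al. Each of their wild solutions is linear in one Hamel coordinate, so any two states have a greedy bet in common. Lemma 4 gives a wild solution without this property whenever any wild solution exists. Their family is therefore incomplete in ZFC. Theorem 12 goes further: ZF+DC cannot prove that wild solutions arise from discontinuous additive functions in any way.

The second implication concerns convex analysis. With choice, every seminorm on $\mathbb R$ is the supremum of the additive functions below it (Berz, 1975). In our model there is a nonzero seminorm below which the only additive function is $0$. Larson and Zapletal (2019, 2020) showed that a discontinuous additive function gives a Vitali set and, assuming an inaccessible cardinal, that the converse fails. Our results place Jensen's inequality strictly inside this gap.

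The third implication concerns dynamic programming. Passing from a solution of the Bellman equation to a greedy policy needs more than DC, already for this one-dimensional problem. The functions involved are non-measurable, so this limits general theorems about Bellman equations and does not affect numerical algorithms.

## 2 Continuous Case

We first treat the continuous solutions. The following statement is contained in Theorem 27 of Wang et al. We include a proof to confirm that it needs no choice. Note that (A) makes $f$ midpoint concave on $[0,1]$.

**Proposition 1 (ZF).** *A solution of (AB) that is continuous on $(0,1)$ is affine there.*

*Proof.* Such an $f$ is concave on $(0,1)$. Suppose it is not affine. Then there are $0<u<w<1$ and an affine function $\ell$ such that $g=f-\ell$ vanishes at $u$ and $w$ and has maximum $m>0$ on $[u,w]$. Let $s$ be the least point of $[u,w]$ with $g(s)=m$.

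By concavity, $g\le0$ on $(0,u]\cup[w,1)$. Also $g(0)\le2g(u/2)-g(u)\le0$, and likewise $g(1)\le0$. Hence $g(s-a)<m$ and $g(s+a)\le m$ for every $a\in\mathcal A(s)$. No bet is greedy at $s$, which contradicts (A). ∎

## 3 Setting

We now define the two models. The general construction is that of Brendle et al. (2018), Fatalini (2025) and Larson and Shelah (2026). The method of combining conditions from different generic extensions is developed by Larson and Zapletal (2020). Section 4.1 does not depend on this section.

Let $U=L[C]$ be obtained from the constructible universe by adding $\aleph_1$ Cohen reals with finite support. All reals below belong to $U$. A *stage* is a model $L[r]$ with $r$ a real, and a set is *small* if it belongs to some stage. A point of $\mathbb R^n$ is *generic* over a stage $W$ if it lies in every dense open set coded in $W$. Equivalently, it is Cohen generic for the poset of rational open boxes.

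We use the following standard facts for every stage $W$ (Jech, 2003; see also Fatalini, 2025, Section 2).

- **(F1)** $U$ is an extension of $W$ by $\aleph_1$ Cohen reals. Generic points over $W$ are dense in $\mathbb R^n$. Every real, and hence every small set, belongs to $W[c]$ for some real $c$ generic over $W$.
- **(F2)** A pair $(z,z')$ is generic over $W$ exactly when $z$ is generic over $W$ and $z'$ is generic over $W[z]$. In that case $W[z]\cap W[z']=W$. Surjective affine maps with coefficients in $W$ preserve genericity.
- **(F3)** Let $z$ be generic over $W$. Every real of $W[z]$ equals $F(z)$ for a Borel function $F$ coded in $W$. A Borel set coded in $W$ contains $z$ exactly when it is comeager in some rational box around $z$.
- **(F4)** A statement with parameters in $W$ holds in $U$ exactly when, in $W$, it is forced by the trivial condition of the poset adding $\aleph_1$ Cohen reals. This follows from (F1) and homogeneity.

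**Claim 2.** *Every countable sequence of small sets in $U$ is small.*

*Proof.* All terms lie in $L[C{\restriction}\alpha]$ for one countable $\alpha$. Over this model, each term of a name for the sequence is decided by a countable maximal antichain. These antichains mention only countably many coordinates. The sequence therefore lies in $L[C{\restriction}\alpha']$ for some countable $\alpha'$, and this model is a stage. ∎

In $U$ we define two posets, both ordered by extension:

- $P$ consists of the small periodic seminorms on subspaces of $\mathbb R$.
- $P'$ consists of the small sets of reals that meet each coset of $\mathbb Q$ at most once.

Both are definable in $U$ without parameters. By Claim 2 both are $\sigma$-closed, so they add no reals and no countable sequences of reals.

Let $\Gamma$ be a generic filter over $U$ for one of these posets, and put $R=\bigcup\Gamma$. Our model is $L(\mathbb R,R)$, formed in $U[\Gamma]$. We call it $M$ for the poset $P$ and $M'$ for the poset $P'$.

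Each element of the model is definable in it from $R$, a real and an ordinal. The model satisfies DC by the usual argument: choose a chain in $U[\Gamma]$ using the least possible ordinal at each step, and code the reals used into one real (see Fatalini, 2025, proof of Theorem 3.6).

We name elements of the model by their definitions. A statement such as "$\nu$ forces $\dot\kappa(x)=k$" is then a first-order statement in $U$ about $\nu,x,k$, an ordinal, and the real parameter of $\dot\kappa$.

## 4 Analysis

### 4.1 Analysis of the Bellman Equation

This subsection is carried out in ZF. Lemmas 3 and 4 pass between solutions and seminorms, and the lower bounds are then proved for seminorms.

**Lemma 3 (From a function to a seminorm).** *If some midpoint convex function $g$ on $(0,1)$ is discontinuous, then there is a nonzero periodic seminorm on $\mathbb R$.*

*Proof.* Let

$$B=\left\{x\ \middle|\ |x|<\tfrac12,\ \ \max\{g(\tfrac12+x),g(\tfrac12-x)\}\le g(\tfrac12)+1\right\}.$$

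This set is symmetric, contains $0$, and is closed under rational convex combinations. For $|x|<\frac12$ and rational $q\in[0,1]$,

$$g(\tfrac12\pm qx)\le g(\tfrac12)+q\left(g(\tfrac12\pm x)-g(\tfrac12)\right).$$

Thus every real has a positive rational multiple in $B$. It follows that

$$\sigma(x)=\inf\{q\in\mathbb Q\mid q>0,\ x/q\in B\}$$

is a seminorm on $\mathbb R$. It satisfies $\sigma(x)\ge|x|$, and $\sigma(x)<1$ implies $x\in B$.

The function $\rho(x)=\inf_{q\in\mathbb Q}\sigma(x-q)$ is a periodic seminorm. Suppose it is zero. For any $x$ and $\varepsilon>0$ there is then a rational $q$ with $|x-q|\le\sigma(x-q)<\varepsilon$. This gives $\sigma(x)\le\varepsilon+(|x|+\varepsilon)\sigma(1)$, and hence $\sigma(x)\le|x|\sigma(1)$. So $B$ is a neighborhood of $0$, and $g$ is bounded above near $\frac12$. By the Bernstein–Doetsch theorem $g$ is continuous, a contradiction. ∎

**Lemma 4 (From a seminorm to a solution).** *Let $\rho$ be a nonzero periodic seminorm on $\mathbb R$. Then*

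$$f(s)=2s-\sqrt{s^2+\rho(s)^2}$$

*is a wild solution of (AB), and two of its states have no greedy bet in common.*

*Proof.* The function $N(s)=\sqrt{s^2+\rho(s)^2}$ is a seminorm with $N(1)=1$. So $f$ is midpoint concave and satisfies (B). For small rational $q>0$ we have $N(s\pm qs)=(1\pm q)N(s)$, so $qs$ is greedy at $s$. This proves (A).

By periodicity there is $t\in(0,1)$ with $\rho(t)>0$. Since $f(t)<t$ while $f(s)=s$ for rational $s$, the solution is wild.

If $a$ is greedy at $\frac12$, then

$$\sqrt{(\tfrac12-a)^2+\rho(a)^2}+\sqrt{(\tfrac12+a)^2+\rho(a)^2}=1,$$

so $\rho(a)=0$. Consequently $N(t\pm a)=\sqrt{(t\pm a)^2+\rho(t)^2}$. As $x\mapsto\sqrt{x^2+\rho(t)^2}$ is strictly convex, $a$ is not greedy at $t$. ∎

**Theorem 5.** *The following are equivalent.*

1. *The system (AB) has a wild solution.*
2. *There is a discontinuous midpoint convex function on $(0,1)$.*
3. *There is a nonzero periodic seminorm on $\mathbb R$.*

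*Proof.* If $f$ is wild, then $-f$ witnesses (2) by Proposition 1. Lemmas 3 and 4 give the other two implications. ∎

The second half of the next proposition adapts the argument of Larson and Zapletal (2019, Theorem 0.1) to seminorms.

**Proposition 6.** *A discontinuous additive function yields a wild solution, and a wild solution yields a Vitali set.*

*Proof.* If $h$ is additive and discontinuous, then $|h(x)-xh(1)|$ is a nonzero periodic seminorm, and Theorem 5 applies.

Now let $\rho$ be a periodic seminorm on $\mathbb R$, scaled so that $\rho(u)=1$ for some $u$. For $n\ge2$ define $m_n=n+\sum_{2\le j<n}jm_j$. Put $e_n=m_nu+q_n$, where $q_n$ is the first rational in a fixed enumeration for which $0<e_n<2^{-n}$. For $x\in[0,1)$ let

$$d_n(x)=\lfloor n!x\rfloor-n\lfloor(n-1)!x\rfloor\in\{0,\dots,n-1\},\qquad T(x)=\sum_{n\ge2}d_n(x)e_n.$$

The digits determine $x$, because $x=\sum_{n\ge2}d_n(x)/n!$. If $y\in[0,1)$ and $y-x$ is a nonzero rational, then there is a last index $n$ at which the digits of $x$ and $y$ differ. For this index,

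$$\rho(T(y)-T(x))\ge m_n-\sum_{2\le j<n}jm_j=n.$$

Thus $\rho(T(y))\le\rho(T(x))$ implies $n\le2\rho(T(x))$, which leaves finitely many $y$. On each set $(x+\mathbb Q)\cap[0,1)$, the function $\rho\circ T$ therefore has a finite nonempty set of minimizers. The least minimizers form a Vitali set. ∎

**Theorem 7 (Lower bounds).**

1. *If there is a Vitali set, then $\mathrm{St}\ge2$.*
2. *If (AB) has a wild solution, then $\mathrm{St}\ge3$.*
3. *If $\mathrm{St}<\infty$, then every homomorphism from $\mathbb R$ to a separable topological group is continuous.*

*Proof.* We may use any explicitly countable set of colors. Since $0\in D_\kappa$, the sets $D_\kappa^{(m)}$ increase with $m$.

**Part (1).** Color $x$ by the rational number $x-y$, where $y$ is the representative of its coset. Then $D_\kappa$ contains no nonzero rational.

**Part (2).** By Theorem 5 there are a periodic seminorm $\rho$ on $\mathbb R$ and a real $u$ with $\rho(u)=1$. Consider the Busemann function

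$$\beta(x)=\lim_{k\to\infty}\big(\rho(x+ku)-k\big),\qquad k\in\mathbb N.$$

The limit exists because the sequence is nonincreasing and bounded below by $-\rho(x)$. For $n\in\mathbb N$ and $q\in\mathbb Q$,

$$\beta(x+nu+q)=\beta(x)+n,\qquad|\beta(x)-\beta(y)|\le\rho(x-y).\tag{1}$$

Put $r(x)=\lfloor\rho(x)\rfloor+1$ and

$$\kappa(x)=\big(r(x),\ \lfloor\beta(x)\rfloor,\ \lfloor6r(x)x\rfloor\big).$$

Given $n\ge1$, take $q\in\mathbb Q$ such that $w=nu+q$ lies in $(1/n,2/n)$. It suffices to show that $w\notin D_\kappa^{(2)}$.

Suppose $w=(x_1-x_2)+(x_3-x_4)$ with $\kappa(x_1)=\kappa(x_2)$ and $\kappa(x_3)=\kappa(x_4)$. We may assume that $r:=r(x_1)\le r(x_3)$. By the third coordinate of the colors, both differences are smaller than $1/(6r)$ in absolute value. Hence $1/n<1/(3r)$, that is, $n>3r$.

On the other hand, $(x_4+w)-x_3=x_1-x_2$. The first two coordinates and (1) give

$$n-1<\beta(x_4+w)-\beta(x_3)\le\rho(x_1-x_2)<2r.$$

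So $n<2r+1\le3r$, a contradiction.

**Part (3).** This is the argument of Rosendal and Solecki (2007). Let $\mathrm{St}=m$, and let $h$ be a homomorphism into a group with a dense sequence $(y_n)$. Given a neighborhood $O$ of the identity, take a symmetric open neighborhood $O_1$ with $O_1^{2m}\subseteq O$. Color $x$ by the least $n$ such that $h(x)\in O_1y_n$. Then $h(D_\kappa)\subseteq O_1^2$, so $h$ maps the neighborhood $D_\kappa^{(m)}$ into $O$. ∎

### 4.2 Analysis of the Models

We show that the bounds of Theorem 7 are attained. Lemma 8 produces many conditions that force the same color. Lemmas 9, 10 and 11 show that six suitably prepared conditions of this kind have a common extension.

**Lemma 8 (Copying).** *Let $W$ be a stage and $\Psi$ a formula with parameters in $W$. Suppose that $\Psi(x,X)$ holds in $U$ for some real $x$ generic over $W$ and some small set $X$. Then there are nonempty rational open intervals $I,J$ with the following property. For every $(x',c')\in I\times J$ generic over $W$, some $X'\in W[x',c']$ satisfies $\Psi(x',X')$ in $U$.*

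*Proof.* By (F1) and (F2), $X\in W[x,c]$ for some pair $(x,c)$ generic over $W$. By (F4), the model $W[x,c]$ satisfies "there is an $X$ such that adding $\aleph_1$ Cohen reals forces $\Psi(x,X)$." Some rational box $I\times J$ forces this assertion about the generic point over $W$. It therefore holds of $x'$ in $W[x',c']$ for every generic $(x',c')$ in the box. Now apply (F4) to the stage $W[x',c']$. ∎

Fix a stage $W$ and let $K=\mathbb R\cap W$. Put $\epsilon_i=(-1)^{i+1}$. For $w\in K$ and $n\ge3$, define

$$Y_w^n=\Big\{(x_1,c_1,\dots,x_n,c_n)\in\mathbb R^{2n}\ \Big|\ \sum_i\epsilon_ix_i=w\Big\}.$$

We call a point of $Y^n_w$ generic if deleting $x_n$ gives a generic point of $\mathbb R^{2n-1}$ over $W$. Such points are dense in $Y_w^n$. For a generic point write $K_i=\mathbb R\cap W[x_i,c_i]$. By (F2), each $(x_i,c_i,x_j,c_j)$ with $i\ne j$ is generic, and so

$$K_i\cap K_j=K.\tag{2}$$

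The next lemma lists all linear relations among the $K_i$. The case of three terms without the auxiliary reals $c_i$ is due to Larson and Shelah (2026, Lemma 2.5).

**Lemma 9 (Linear relations).** *Fix a generic point of $Y_w^n$. If $y_i\in K_i$ and $\sum_iy_i=0$, then there are $\lambda,b_1,\dots,b_n\in K$ such that $y_i=b_i+\epsilon_i\lambda x_i$ for all $i$.*

*Proof.* Replacing $x_i$ by $\epsilon_ix_i$, we may take all signs to be positive. By (F3), $y_i=F_i(x_i,c_i)$ for Borel functions $F_i$ coded in $W$. Again by (F3), there are rational open intervals $I_i\ni x_i$ and $J_i\ni c_i$ such that $\sum_iF_i(t_i,d_i)=0$ on a comeager subset of $\Omega\times\prod_iJ_i$, where

$$\Omega=\Big\{t\in\prod_iI_i\ \Big|\ \sum_it_i=w\Big\}.$$

Let $\Omega_i$ be the projection of $\Omega$ to coordinate $i$. It is an open interval with endpoints in $K$.

We work in $W$ until the last paragraph. Each $F_i$ has a continuous restriction to a dense $G_\delta$ set $G_i\subseteq\mathbb R^2$ (Kechris, 1995, Theorem 8.38). The points with $(t_i,d_i)\in G_i$ for all $i$ are comeager in $\Omega\times\prod_iJ_i$. On this set the sum is continuous and vanishes on a dense subset. Hence

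$$\sum_iF_i(t_i,d_i)=0\quad\text{whenever }t\in\Omega,\ d_i\in J_i\text{ and }(t_i,d_i)\in G_i\text{ for all }i.\tag{3}$$

We first show that on $G_i\cap(\Omega_i\times J_i)$ the function $F_i(t,d)$ equals a continuous function $\phi_i(t)$ on $\Omega_i$. By symmetry take $i=1$. Let $t_1\in\Omega_1$, and let $(t^k,d^k)$ be any sequence in $G_1\cap(\Omega_1\times J_1)$ with $t^k\to t_1$.

Consider the points $(t_i,d_i)_{i\ge2}\in\prod_{i\ge2}(I_i\times J_i)$ with $\sum_{i\ge2}t_i=w-t_1$. They form a nonempty open subset of a hyperplane. Since $n\ge3$, this hyperplane projects onto each plane $(t_i,d_i)$. By the Baire category theorem, one of these points satisfies $(t_i,d_i)\in G_i$ for all $i\ge2$ and $(t_2+t_1-t^k,d_2)\in G_2$ for all $k$. For large $k$, equation (3) gives

$$F_1(t^k,d^k)=-F_2(t_2+t_1-t^k,d_2)-\sum_{i\ge3}F_i(t_i,d_i),$$

and the right side converges.

Interleaving two sequences shows that the limit depends only on $t_1$. Call it $\phi_1(t_1)$. Constant sequences show that $\phi_1$ agrees with $F_1$ on $G_1\cap(\Omega_1\times J_1)$, and diagonal sequences show that $\phi_1$ is continuous.

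By density, $\sum_i\phi_i(t_i)=0$ on all of $\Omega$. Take $t\in\Omega$, distinct indices $i,j,l$, and a small $h$. Moving $h$ from coordinate $j$ to coordinate $i$ gives

$$\phi_i(t_i+h)-\phi_i(t_i)=\phi_j(t_j)-\phi_j(t_j-h).\tag{4}$$

Apply (4) also at the point obtained from $t$ by moving $h$ from coordinate $i$ to coordinate $l$. The right side does not change, so

$$\phi_i(t_i+h)-\phi_i(t_i)=\phi_i(t_i)-\phi_i(t_i-h).$$

This holds for all small $h$, locally uniformly in $t_i$. The continuous function $\phi_i$ is therefore locally affine, and hence affine on $\Omega_i$. By (4) all the slopes agree, so $\phi_i(t)=b_i+\lambda t$ with $b_i,\lambda\in K$.

We have shown that $F_i(t,d)=b_i+\lambda t$ on a comeager subset of $\Omega_i\times J_i$. By (F3), this equality holds at the generic point $(x_i,c_i)$. ∎

**Lemma 10 (Gluing).** *Let $\nu_1,\dots,\nu_n\in P$ have domains $E_1,\dots,E_n$. Suppose that*

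$$\nu_j(y_j)\le\sum_{i\ne j}\nu_i(y_i)\tag{5}$$

*for every $j$, whenever $y_i\in E_i$ and $\sum_iy_i=0$. Then the $\nu_i$ have a common extension in $P$.*

*Proof.* On $E_1+\dots+E_n$ define the seminorm

$$\nu(y)=\inf\Big\{\sum_i\nu_i(y_i)\ \Big|\ y_i\in E_i,\ \sum_iy_i=y\Big\}.$$

It belongs to any stage that contains all the $\nu_i$, and $\nu\le\nu_j$ on $E_j$. Let $y\in E_j$ and $y=\sum_iy_i$. Applying (5) with $y_j-y$ in place of $y_j$ gives

$$\nu_j(y)\le\nu_j(y_j)+\nu_j(y_j-y)\le\sum_i\nu_i(y_i).$$

So $\nu$ extends $\nu_j$. ∎

We now prepare conditions so that (5) holds however they are extended later. Let $\nu_0\in W$ be a periodic seminorm with domain $K$. Since $K$ is a field, for $x\notin K$ each element of $K+Kx$ has a unique form $b+\lambda x$ with $b,\lambda\in K$. For $w\in K$ define

$$\tau_{w,x}(b+\lambda x)=\nu_0(b)+\nu_0(\lambda w).$$

This is a condition in $W[x]$ that extends $\nu_0$.

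**Lemma 11 (Amalgamation).** *Fix a generic point of $Y_w^6$, and let $\nu_i\in P\cap W[x_i,c_i]$. Suppose that $\nu_i$ extends $\tau_{0,x_i}$ for $i=1,2$, and extends $\tau_{w,x_i}$ for $i=3,4,5,6$. Then the six conditions have a common extension.*

*Proof.* We check (5). Let $\sum_iy_i=0$, with $y_i$ in the domain of $\nu_i$. By Lemma 9, $y_i=b_i+\epsilon_i\lambda x_i$, and summing gives $\sum_ib_i=-\lambda w$. Put $\delta=\nu_0(\lambda w)$. Then

$$\nu_i(y_i)=\begin{cases}\nu_0(b_i),&i\le2,\\ \nu_0(b_i)+\delta,&i\ge3.\end{cases}$$

For every $j$, at least three of the indices $3,4,5,6$ differ from $j$. Therefore

$$\nu_j(y_j)\le\nu_0(b_j)+\delta\le\sum_{i\ne j}\nu_0(b_i)+2\delta\le\sum_{i\ne j}\nu_i(y_i).$$

Lemma 10 applies. ∎

**Theorem 12.** *The model $M$ satisfies ZF+DC. In $M$, the system (AB) has a wild solution, there is a discontinuous midpoint convex function on $\mathbb R$, every homomorphism from $\mathbb R$ to a separable topological group is continuous, and $\mathrm{St}=3$. These statements are therefore jointly consistent if ZF is.*

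*Proof.* Write $\rho=\bigcup\Gamma$. If a condition $\nu$ has domain $E$ and $x\notin E$, then

$$b+qx\longmapsto\nu(b)+|q|\qquad(b\in E,\ q\in\mathbb Q)\tag{6}$$

is a condition extending $\nu$. No small set contains all reals. By genericity, $\rho$ is thus a nonzero periodic seminorm on all of $\mathbb R$. It is midpoint convex, and it is discontinuous because it vanishes on $\mathbb Q$. By Theorems 5 and 7, it remains to prove $\mathrm{St}\le3$.

Suppose that for some coloring $\kappa\in M$ there is a sequence $w_n\to0$ outside $D_\kappa^{(3)}$. The sequence belongs to $U$. Some condition $\nu$ forces that $\dot\kappa$ is a coloring and that no $w_n$ lies in $D_{\dot\kappa}^{(3)}$. Take a stage $W$ containing $\nu$, the sequence, and the real parameter of $\dot\kappa$. In $W$, compose $\nu$ with a linear projection of $K$ onto its domain. This gives an extension $\nu_0$ with domain $K$.

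Let $w\in K$, and take $x$ generic over $W$. Some extension of $\tau_{w,x}$ forces $\dot\kappa(x)$ to be a specific color $k_w$. Lemma 8 gives intervals $I_w,J_w$ with the following property.

> For every $(x',c')\in I_w\times J_w$ generic over $W$, some condition in $W[x',c']$ extends $\tau_{w,x'}$ and forces $\dot\kappa(x')=k_w$.

We first apply this to $0$ and obtain $I_0,J_0,k_0$. We then choose $w=w_n$ with $|w|$ smaller than the length of $I_0$, and obtain $I_w,J_w,k_w$.

Consider the points of $Y_w^6$ with $(x_i,c_i)\in I_0\times J_0$ for $i\le2$ and $(x_i,c_i)\in I_w\times J_w$ for $i\ge3$. They form an open subset of $Y_w^6$. It is nonempty, since one can take $x_1-x_2=w$ and $x_3=x_4=x_5=x_6$. Hence it contains a generic point.

For this point, choose the six conditions given by the property above. By Lemma 11 they have a common extension. This extension forces $x_1,x_2$ to have color $k_0$ and $x_3,\dots,x_6$ to have color $k_w$. So it forces

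$$w=(x_1-x_2)+(x_3-x_4)+(x_5-x_6)\in D_{\dot\kappa}^{(3)}.$$

As it also extends $\nu$, this is a contradiction. ∎

The other model is easier, because compatibility in $P'$ can be checked two conditions at a time. Larson and Zapletal (2020) use this feature to exclude discontinuous homomorphisms. Combined with Theorem 7, it also excludes wild solutions.

**Proposition 13.** *In $M'$ there is a Vitali set, $\mathrm{St}=2$, and (AB) has no wild solution.*

*Proof.* By genericity, $\bigcup\Gamma$ is a Vitali set. By Theorem 7 it suffices to prove $\mathrm{St}\le2$.

Suppose that a condition $S$ forces a sequence $w_n\to0$ to avoid $D_{\dot\kappa}^{(2)}$ for a coloring $\dot\kappa$. Take $W$ as in the previous proof. In $W$, extend $S$ to a condition $S_0$ that meets every coset of $\mathbb Q$ in $K$. By Lemma 8 there are $I,J,k$ such that, for every generic $(x,c)\in I\times J$, some extension of $S_0$ in $W[x,c]$ forces $\dot\kappa(x)=k$.

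Choose $w=w_n$ with $|w|$ smaller than the length of $I$. Take a generic point of $Y_w^4\cap(I\times J)^4$ and the corresponding conditions $S_1,\dots,S_4$. Suppose that $y\in S_i$ and $y'\in S_j$, with $i\ne j$, differ by a rational. By (2) both lie in $K$. Hence both lie in $S_0$, and $y=y'$. So $\bigcup_iS_i$ is a condition. It forces $w\in D_{\dot\kappa}^{(2)}$, a contradiction. ∎

### 4.3 Analysis of Greedy Policies

We return to $M$ and its seminorm $\rho$. Define

$$\eta(s)=s+\rho(s),\qquad\psi(t)=(\max\{t-1,0\})^2,\qquad f^\ast(s)=s-\psi(\eta(s)),$$

and let $Z=\{s\in(0,1)\mid\eta(s)>1\}$.

**Lemma 14.** *The function $f^\ast$ solves (AB). At a state $s\in Z$, every greedy bet $a$ satisfies*

$$\rho(s+a)=\rho(s)-a,\qquad\rho(s-a)=\rho(s)+a.\tag{7}$$

*Proof.* Condition (B) holds because $\eta(0)=0$ and $\eta(1)=1$. Since $\eta$ is midpoint convex and $\psi$ is convex and nondecreasing, $f^\ast$ is midpoint concave. We must find a greedy bet at each state.

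**Case (I): $\rho(s)=0$.** For rational $a\in\mathcal A(s)$, the function $f^\ast$ is the identity at $s$ and at $s\pm a$. So $a$ is greedy.

**Case (II): $\rho(s)>0$.** A bet satisfying (7) has $\eta(s\pm a)=\eta(s)$ and is therefore greedy. We obtain one by density. Let $\nu$ be a condition whose domain $E$ contains $s$, with $\nu(s)>0$. The complement of $E$ is dense, so there is $a\notin E$ with $0<a<\min\{s,1-s,\nu(s)\}$. Take rationals $t_k\to a/\nu(s)$ and put

$$\nu'(b+qa)=\lim_{k\to\infty}\nu(b-qt_ks)\qquad(b\in E,\ q\in\mathbb Q).$$

The limit exists because terms $k$ and $l$ differ by at most $|q||t_k-t_l|\nu(s)$. As a limit of seminorms, $\nu'$ is a seminorm. It is a condition extending $\nu$, and $\nu'(s\pm a)=\nu(s)\mp a$. This proves (A).

Finally, let $s\in Z$ and let $a$ be greedy. Write $t=\eta(s)$ and $t_\pm=\eta(s\pm a)$. Since $\psi'(t)>0$ and $t\le(t_++t_-)/2$,

$$\psi(t)=\frac{\psi(t_+)+\psi(t_-)}2\ge\psi(t)+\psi'(t)\left(\frac{t_++t_-}2-t\right)\ge\psi(t).$$

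The tangent to $\psi$ at $t>1$ touches its graph only at $t$. Hence $t_+=t_-=t$, which is (7). ∎

**Theorem 15.** *In $M$, the solution $f^\ast$ has no greedy policy, deterministic or randomized.*

*Proof.* We first show that no function in $M$ chooses a greedy bet at every state of $Z$. Suppose that a condition $\nu$, with domain $E$, forces $\dot\pi$ to do so. Pick $s\in(0,1)\setminus E$ and a stage $W$ containing $\nu$, $s$ and the real parameter of $\dot\pi$. In $W$, write $K=E\oplus\mathbb Qs\oplus E'$ and define

$$\nu_0(b+qs+b')=\nu(b)+|q|.$$

This condition extends $\nu$. It has $\nu_0(s)=1$, so it forces $s\in Z$.

No positive $a=b+qs+b'\in K$ satisfies (7) for $\nu_0$. Indeed, subtracting the two equations gives $2a=|1-q|-|1+q|$. Then $a\in\mathbb Q\subseteq E$, so $q=0$, and so $a=0$.

By Lemma 14, some extension of $\nu_0$ therefore forces $\dot\pi(s)=a$ for a specific real $a\notin K$. Apply Lemma 8 to the pair consisting of this condition and $a$, with a formula that does not mention $x$. Take a generic point $(x_1,c_1,x_2,c_2)\in(I\times J)^2$. We obtain $\nu_i,a_i\in W[x_i,c_i]$ for $i=1,2$, where $a_i\notin K$, and $\nu_i$ extends $\nu_0$ and forces $\dot\pi(s)=a_i$.

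By (F2), the only reals common to these two models are those of $K$. Thus $a_1\ne a_2$. Also, a relation $y_1+y_2=0$ between the two domains has $y_1,y_2\in K$, where both conditions agree with $\nu_0$. By Lemma 10 they have a common extension. It forces two different values of $\dot\pi(s)$, a contradiction.

We turn to randomized policies. We claim that for $s\in Z$ no nonempty perfect set $\Pi\subseteq\mathcal A(s)$ consists of greedy bets. Given a condition $\nu$ defined at $s$, take a stage containing $\nu$ and a code for $\Pi$. That stage codes a continuous injection of Cantor space into $\Pi$. The image $a$ of a point outside the stage is also outside the stage. Extending $\nu$ by (6) with $x=a$ forces $\rho(s+a)=\rho(s)+1$, which violates (7). The claim follows by density.

Under DC, every uncountable Borel set contains a nonempty perfect set. So every Borel set of greedy bets at a state of $Z$ is countable. A randomized greedy policy would then be purely atomic at each such state. Choosing the least of its heaviest atoms would select a greedy bet at every state of $Z$, which we have excluded. ∎

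## 5 Conclusion and Future Works

We have located the wild solutions of the fair Gambler's problem among the weak forms of choice. Their existence is equivalent to that of a discontinuous midpoint convex function. It is strictly stronger than the existence of a Vitali set and strictly weaker than that of a discontinuous additive function. The lower bound $\mathrm{St}\ge3$ gives the first separation, and the model attaining it gives the second.

Two questions remain open. We do not know whether the Steinhaus number can take a finite value above $3$. We also do not know whether all homomorphisms between Polish groups are continuous in $M$, since Theorem 12 treats only the domain $\mathbb R$.
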